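# The Exact Approximation Threshold of Admissible Policy Teaching under a Per-Step Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of changing the rewards of a Markov decision process as little as possible so that an optimal agent takes only admissible actions. The problem is easy when each state has one admissible action, and also when actions do not affect transitions, but it is hard in general. We ask how approximability degrades away from these two cases, and answer exactly when the cost is the largest change to a single reward. Suppose that every policy visits every state, that each state has at most $k$ admissible actions, and that switching actions moves the next-state distribution by at most $\theta$ in total variation. Unless P = NP, the best ratio achievable in polynomial time at discount factor $\gamma$ is

$$1+\theta\Big(1-\frac1k\Big)\frac{\gamma}{1-\gamma}.$$

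The algorithm forces a sparsemax policy on average and then rounds it. If states can go unvisited, the factor $1-1/k$ disappears, and the QGreedy rule of Banihashem et al. turns out to be optimal. We also find the exact threshold for partially specified target policies. Finally, we give an approximation scheme for deterministic dynamics in which every state is visited.

## 1 Introduction

A reinforcement learning agent acts on the rewards it is given, so a designer can steer it by editing them. Banihashem, Singla, Gan, and Radanovic (2022) introduced *admissible policy teaching*, in which the designer lists the acceptable actions of each state and seeks the cheapest edit that keeps the agent within these lists. For the $L_2$ cost, they proved that approximation within $(|S||A|)^{1/2-\zeta}$ is NP-hard for every $\zeta\in(0,1/2)$.

Their paper also contains two tractable cases, which look unrelated. With one admissible action per state, the problem is reward poisoning, a convex program. In their *special* MDPs, where actions have no effect on transitions, it has a closed-form solution. What happens in between? How much is lost by allowing a second admissible action, or by letting actions affect transitions slightly?

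For the $L_2$ cost, any fixed departure from both cases already rules out every constant ratio (Proposition 2). The cause is that this cost grows when states are copied. We therefore consider the $L_\infty$ cost, which bounds the change the agent can observe in any one step. Here the question has an exact answer. Let $\theta$ be the largest total variation distance between the transitions of two actions at the same state, and put

$$\kappa=\frac{\theta\gamma}{1-\gamma}.$$

Call an instance *fully visited* if every policy visits every state with positive probability. This holds, for example, when the initial distribution has full support.

| Instances | Threshold | At $\theta=1$ |
|---|---|---|
| All | $1+\kappa$ | $\frac{1}{1-\gamma}$ |
| Fully visited, at most $k$ admissible actions per state | $1+(1-\frac1k)\kappa$ | $\frac{1-\gamma/k}{1-\gamma}$ |
| Fully visited, each state prescribes one action or allows all | $1+\frac{\kappa^2}{1+2\kappa}$ | $\frac{1}{1-\gamma^2}$ |

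Our contributions are as follows.

- We prove that improving any of these ratios by a positive constant is NP-hard (Theorem 1).
- We attain all three ratios in polynomial time (Theorems 3–5). The second row contains both tractable cases, since its ratio is 1 when $k=1$ or $\theta=0$.
- For fully visited deterministic MDPs, we show that approximation is polynomial-time equivalent to solving mean-payoff games (Theorem 2). Recent algorithms for these games then give a fully polynomial approximation scheme, even with $\gamma$ written in binary.

### 1.1 Related Work

**Teaching and poisoning.** Forcing one target policy was studied by Zhang and Parkes (2008), Ma et al. (2019), and Rakhsha et al. (2020). Ma et al. (Theorem 2) bound its cost in terms of $Q$-value gaps, with bounds that differ by a factor $(1+\gamma)/(1-\gamma)$ in $L_\infty$. Banihashem et al. (2022), the work closest to ours, extend this technique to admissible sets through their QGreedy algorithm. Our Theorem 3 sharpens these arguments. Ben-Porat et al. (2024) study a different problem, in which a principal maximizes her own utility under a total bonus budget. We know of no earlier exact approximation threshold for admissible policy teaching.

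**Inverse optimization.** Making a given solution of a linear program optimal at least $L_\infty$ cost is again a linear program (Ahuja and Orlin 2001). Lemma 1 is a version of this fact, written with shaping potentials (Ng, Harada, and Russell 1999). The difficulty in our problem is choosing the solution.

**Tools.** Two of our reductions start from the promise satisfiability theorem of Brandts, Wrochna, and Živný (2021), whose Boolean case is due to Austrin, Guruswami, and Håstad (2017). The sparsemax map is from Martins and Astudillo (2016). Polynomial-time solvability of mean-payoff games was obtained by OpenAI in 2026, and we use the statement in the preprint of Comin (2026). Only the last sentence of Theorem 2 depends on it.

## 2 Problem Setup

### 2.1 Environment

The environment is a finite MDP with states $S$, action sets $A_s$, rewards $\overline R$, next-state distributions $P_{s,a}$, discount factor $\gamma\in(0,1)$, and initial distribution $\sigma$. All data are rational and written in binary. For $U\in\mathbb R^S$, let $P_{s,a}U$ be the mean of $U$ under $P_{s,a}$. Define

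$$H=\frac1{1-\gamma},\qquad \theta=\max_{s}\max_{a,a'\in A_s}\tfrac12\|P_{s,a}-P_{s,a'}\|_1,\qquad \kappa=\gamma\theta H.$$

We call $\theta$ the *influence*. Note that $1+\kappa\le H$.

### 2.2 Agent and Reward Functions

Policies are deterministic and stationary. The occupancy measure and score of $\pi$ are

$$\mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\pi,\sigma],\qquad \rho^{\pi,R}=\sum_s\mu^\pi(s)R(s,\pi(s)).$$

The policy *visits* $s$ if $\mu^\pi(s)>0$, and it is *optimal for $R$* if it maximizes the score. Let $\mu_{\min}$ be the least positive value of $\mu^\pi(s)$ over all $\pi$ and $s$.

Write $V^{*,R}$ and $Q^{*,R}$ for the optimal value functions. The *gap* of an action is

$$\delta(s,a)=V^{*,\overline R}(s)-Q^{*,\overline R}(s,a)\ge0.$$

Fix a policy $\pi^*$ with $\delta(s,\pi^*(s))=0$ for every $s$.

### 2.3 Reward Designer and Problem Formulation

Each state has a nonempty set $A_s^{\rm adm}\subseteq A_s$. A policy is *admissible* if $\pi(s)\in A_s^{\rm adm}$ at every state it visits. An instance is a *partial target* instance if every state is either *free* ($A_s^{\rm adm}=A_s$) or *prescribed* ($|A_s^{\rm adm}|=1$). The designer solves

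$$\mathrm{OPT}=\min_R\|R-\overline R\|_\infty\quad\text{s.t. some admissible policy is optimal for }R.\tag{P}$$

As in the hardness theorem of Banihashem et al., the objective is the cost alone ($\lambda=0$ in their notation). Their constraint has a margin $\epsilon>0$: every policy whose score exceeds the maximum minus $\epsilon$ must be admissible. Let $\mathrm{OPT}_\epsilon$ be the least $L_\infty$ cost under that constraint. Problem (P) is the limit as $\epsilon\to0$.

**Proposition 1.** *We have $\mathrm{OPT}\le\mathrm{OPT}_\epsilon\le\mathrm{OPT}+\epsilon/\mu_{\min}$. For any $0<\mu\le\mu_{\min}$, subtracting $\epsilon/\mu$ from all inadmissible rewards turns a feasible solution of (P) into one with margin $\epsilon$.*

Our algorithms therefore apply to positive margins with an additive term of the same kind as in Banihashem et al.

For $W\in\mathbb R^S$, define the *shifted gaps*

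$$g_W(s,a)=\delta(s,a)+W(s)-\gamma P_{s,a}W.$$

A *$b$-certificate* is a pair $(W,\pi)$ such that $\pi$ is admissible, $g_W(s,a)\ge0$ for all $s,a$, and $g_W(s,\pi(s))\le b$ whenever $\pi$ visits $s$. It is *bounded* if $W\in[0,Hb]^S$.

For an admissible $\pi$, let $b(\pi)$ be the least $b$ for which $\pi$ belongs to a $b$-certificate. This is the value of a linear program. Put $b^*=\min_\pi b(\pi)$, the minimum being over admissible policies.

**Lemma 1.** *A $b$-certificate yields, in polynomial time, a feasible solution of (P) of cost at most $b/2$. For every $b\ge2\,\mathrm{OPT}$ there is a bounded $b$-certificate. In particular, $b^*=2\,\mathrm{OPT}$.*

To *force* $\pi$ means to solve the program for $b(\pi)$ and output the resulting reward function. All proofs are in the appendix.

## 3 Computational Challenges

We begin with the lower bounds.

**Theorem 1.** *Fix rationals $\gamma\in(0,1)$ and $\theta\in(0,1]$, an integer $k\ge2$, and $\eta>0$. Let $\kappa=\gamma\theta/(1-\gamma)$. On instances with discount factor $\gamma$ and influence at most $\theta$, it is NP-hard to distinguish $b^*\le1$ from:*

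- *(a) $b^*\ge1+\kappa$, even for partial target instances with at most two actions per state, which are deterministic if $\theta=1$;*
- *(b) $b^*\ge1+(1-1/k)\kappa-\eta$, even with uniform $\sigma$ and at most $k$ admissible actions per state;*
- *(c) $b^*\ge1+\kappa^2/(1+2\kappa)-\eta$, even for partial target instances with uniform $\sigma$.*

*For every fixed $\epsilon>0$, approximating $\mathrm{OPT}_\epsilon$ within any constant below the corresponding threshold is also NP-hard.*

The reductions share one mechanism. A bonus of 1 at an absorbing state raises its value by $H$, which can make an action leading there more attractive by $\kappa$. A designer who knows where to put such bonuses closes a gap of up to $1+\kappa$ with budget 1. Finding the right places amounts to satisfying a formula. Part (a) also shows that the fully visited assumption cannot be dropped from Theorems 2, 4, or 5.

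The next result explains our choice of norm. It combines our construction with the state-copying argument of Banihashem et al.

**Proposition 2.** *Fix $\gamma,\theta$ as above, $r\in[1,\infty)$, and $\zeta\in(0,1)$. With cost $\|R-\overline R\|_r$, problem (P) is NP-hard to approximate within $|S|^{(1-\zeta)/r}$, even with uniform $\sigma$, influence at most $\theta$, and at most two admissible actions per state.*

## 4 Characterization Results for Deterministic MDPs

Theorem 1(a) uses unvisited states, while parts (b) and (c) use random transitions. Without either feature, these barriers disappear.

**Theorem 2.** *Consider fully visited instances with deterministic transitions, with $\gamma$ part of the input.*

- *(a) Given an oracle for mean-payoff games, a $(1+\eta)$-approximation to (P) can be computed in time polynomial in the input length and $1/\eta$.*
- *(b) For every fixed $\zeta\in(0,1)$, mean-payoff games reduce in polynomial time to approximating (P) within $H^{1-\zeta}$.*

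*By Comin (2026, Theorem 1), these instances therefore admit a fully polynomial approximation scheme.*

With deterministic transitions, the vectors $W$ of $b$-certificates are closed under coordinatewise maximum. They are not described by a mean-payoff game, because the constraints contain $\gamma W(s)=W(s)-(1-\gamma)W(s)$. However, the correction $(1-\gamma)W(s)$ lies in $[0,b]$ for a bounded certificate, whatever the horizon. We locate it on a grid of $O(1/\eta)$ levels by a search that only moves downward.

## 5 Characterization Results for General MDPs

We now match the three lower bounds. Each argument uses the fact that a bounded certificate can change the relative merit of two actions only by a limited amount.

**Lemma 2.** *Let $(W,\pi)$ be a bounded $b$-certificate. For every state $s$ and all $a,a'\in A_s$,*

$$g_W(s,a)-\delta(s,a)\le g_W(s,a')-\delta(s,a')+\kappa b\,\mathbf 1[a\ne a'].\tag{1}$$

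*Consequently, $\delta(s,\pi(s))\le(1+\kappa)b$ whenever $\pi$ visits $s$.*

### 5.1 Perspective 1: The QGreedy Policy

The QGreedy algorithm of Banihashem et al. computes, in polynomial time, an admissible policy $\pi_{\rm qg}$ attaining

$$\Delta_Q=\min_{\pi\text{ admissible}}\ \max_{s:\,\mu^\pi(s)>0}\delta(s,\pi(s)).$$

**Theorem 3.** *On every instance,*

$$\frac{\Delta_Q}{2(1+\kappa)}\le\mathrm{OPT}\le\frac{\Delta_Q}{2},$$

*and forcing $\pi_{\rm qg}$ is a $(1+\kappa)$-approximation.*

By Theorem 1(a), no polynomial-time method has a better worst-case ratio on unrestricted instances unless P = NP.

### 5.2 Perspective 2: Completing a Partial Target

In a partial target instance, let $\pi^\circ$ agree with $\pi^*$ at free states and take the prescribed action elsewhere. This completion ignores the effect of the prescriptions on the free states. Nevertheless, it attains the threshold.

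**Theorem 4.** *On fully visited partial target instances, forcing $\pi^\circ$ is a $\big(1+\frac{\kappa^2}{1+2\kappa}\big)$-approximation.*

Near special MDPs, the loss for partial targets is thus of second order in $\theta$. For general admissible sets it is of first order.

### 5.3 An Optimal Algorithm: Smooth&Round

QGreedy does not benefit from small $k$. Consider one decision state and two absorbing states $z,z'$ of reward 0, with uniform $\sigma$. An inadmissible action of reward $0$ and an admissible action of reward $-(1+\kappa)+\eta$ both lead to $z$, where $\eta>0$ is small. A second admissible action has reward $-(1+\kappa)$ and leads to $z'$ with probability $\theta$, and otherwise to $z$. QGreedy takes the first admissible action, so $b(\pi_{\rm qg})\ge1+\kappa-\eta$. The second belongs to a 1-certificate with $W=H\mathbf 1_{z'}$.

The remedy is to hedge among actions with similar gaps, and to commit only after $W$ has been chosen. Let $k=\max_s|A_s^{\rm adm}|$ and $\alpha=1+(1-1/k)\kappa$.

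**Algorithm 1 (Smooth&Round).** Start with $[\ell,u]=[0,\Delta_Q]$ and $\pi=\pi_{\rm qg}$. If $\Delta_Q>0$, repeat the following steps $J$ times, where $J$ is a polynomial specified in the proof. Then force $\pi$.

1. **Smooth.** Put $b=(\ell+u)/2$. For each $s$, compute a distribution $q_s$ on $A_s^{\rm adm}$ minimizing
$$\sum_a q(a)\delta(s,a)+\frac{\kappa b}{2}\|q\|_2^2.\tag{2}$$
2. **Force on average.** Seek $W$ satisfying the linear constraints
$$g_W\ge0,\qquad \sum_a q_s(a)\,g_W(s,a)\le\alpha b\quad\text{for all }s.\tag{3}$$
3. **Round.** If there is no such $W$, set $\ell=b$. Otherwise set $u=b$, and let $\pi(s)$ minimize $g_W(s,a)$ over $A_s^{\rm adm}$.

For $\kappa>0$, the minimizer in (2) is $q_s(a)=[\tau_s-\delta(s,a)]^+/(\kappa b)$, where the normalizing constant $\tau_s$ is found by sorting. This is the sparsemax of the original $Q$-values at temperature $\kappa b$. For $\kappa=0$, take a point mass on an admissible action of least gap.

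**Theorem 5.** *On fully visited instances, Smooth&Round runs in polynomial time and is a $\big(1+(1-\frac1k)\kappa\big)$-approximation.*

## 6 Conclusion

Under a per-step budget, the approximability of admissible policy teaching on fully visited instances is governed by the product of three factors. These are the freedom $1-1/k$ left to the agent, the influence $\theta$ of its actions, and the weight $\gamma/(1-\gamma)$ of the future. Both previously known tractable cases are zeros of this product.

Our thresholds concern the cost alone, and for a positive score margin our algorithms incur the additive term of Proposition 1. We leave open the threshold when the objective also rewards performance, and the threshold for fully visited partial targets with a fixed number of actions.

## Appendix: Table of Contents

- Appendix A states the outside results we use.
- Appendix B proves Proposition 1 and Lemma 1.
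- Appendix C proves Theorem 1 and Proposition 2.
- Appendix D proves Theorem 2.
- Appendix E proves Lemma 2 and Theorems 3–5, without using Appendices C and D.

## A Background

The occupancy measure satisfies $\mu^\pi=(1-\gamma)\sigma+\gamma\sum_s\mu^\pi(s)P_{s,\pi(s)}$. Taking the inner product with any $U\in\mathbb R^S$ gives

$$\rho^{\pi,R}=(1-\gamma)\langle\sigma,U\rangle+\sum_s\mu^\pi(s)\big[R(s,\pi(s))+\gamma P_{s,\pi(s)}U-U(s)\big].\tag{4}$$

With $U=V^{*,R}$, this shows that $\pi$ is optimal for $R$ exactly when $Q^{*,R}(s,\pi(s))=V^{*,R}(s)$ at every state it visits.

**Fact 1** (Brandts, Wrochna, and Živný 2021, Theorem 1.2). *Fix integers $k\ge2$ and $1\le f\le d$ with $f/d<(k-1)/k$. Consider formulas whose variables range over $[k]$ and whose clauses are disjunctions of $d$ literals of the form "$x\ne i$", not necessarily distinct. It is NP-hard to distinguish formulas with an assignment satisfying at least $f$ literals of every clause from unsatisfiable formulas.*

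A *max-atom system* is a finite set of constraints $x\le\max_i(y_i+c_i)$ on real variables, with rational offsets $c_i$. Its solutions are invariant under a common translation, so constants can be expressed using an extra variable that stands for zero.

**Fact 2** (Möhring, Skutella, and Stork 2004; Akian, Gaubert, and Guterman 2012). *Satisfiability of max-atom systems is polynomial-time equivalent to deciding the winner of a mean-payoff game.*

**Fact 3** (Comin 2026, Theorem 1, refining a result of OpenAI). *The values of a deterministic mean-payoff game with integer rewards written in binary can be computed in polynomial time.*

## B Proofs of the Results in Section 2

### Proof of Proposition 1

A reward function with margin $\epsilon$ has only admissible optimal policies, so $\mathrm{OPT}\le\mathrm{OPT}_\epsilon$.

Conversely, let an admissible $\pi$ be optimal for $R$, and subtract $\epsilon/\mu$ from every inadmissible reward. The score of $\pi$ does not change, and no score increases. An inadmissible policy uses an inadmissible action at a state of occupancy at least $\mu_{\min}$, so its score falls by at least $\epsilon$. The margin condition holds, and the cost grows by at most $\epsilon/\mu$. ∎

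### Proof of Lemma 1

Let $(W,\pi)$ be a $b$-certificate, and let $E=\{(s,\pi(s)):\mu^\pi(s)>0\}$. Define

$$R(s,a)=\overline R(s,a)-b/2+g_W(s,a)\mathbf 1[(s,a)\in E].$$

Then $\|R-\overline R\|_\infty\le b/2$. For $U=V^{*,\overline R}+W$,

$$R(s,a)+\gamma P_{s,a}U-U(s)=-b/2-g_W(s,a)\mathbf 1[(s,a)\notin E].$$

By (4), every policy has score at most $(1-\gamma)\langle\sigma,U\rangle-b/2$, and $\pi$ attains this bound. So $R$ is feasible.

Conversely, suppose that $\|R-\overline R\|_\infty\le b/2$ and that an admissible $\pi$ is optimal for $R$. Then $\pi$ is also optimal for $R'=R+b/2$, and $\overline R\le R'\le\overline R+b$. Hence $W=V^{*,R'}-V^{*,\overline R}$ lies in $[0,Hb]^S$. Moreover,

$$g_W(s,a)=\big[V^{*,R'}(s)-Q^{*,R'}(s,a)\big]+\big[R'(s,a)-\overline R(s,a)\big].$$

The second bracket lies in $[0,b]$. The first is nonnegative, and it vanishes for $a=\pi(s)$ at visited states. Thus $(W,\pi)$ is a bounded $b$-certificate. ∎

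## C Proofs of the Results in Section 3

A *sink* is a state whose only action is an admissible self-loop of reward 0. At a sink $z$, the shifted gap is $(1-\gamma)W(z)$. Each construction has a distinguished sink $z_0$. We say that an action *aims at* a state, or at a distribution over states, if it moves there with probability $\theta$ and to $z_0$ otherwise. Two such actions differ by at most $\theta$ in total variation.

In each construction, all rewards are nonpositive and every state has an action of reward 0. Hence $V^{*,\overline R}=0$ and $\delta=-\overline R$. Unless stated otherwise, actions are admissible and have reward 0.

### Proof of Theorem 1(a)

We reduce from 3-SAT. Fix $L\ge1$ with $\gamma^L\kappa\le1$.

- Each literal $\ell$, of either sign, has a sink $z_\ell$ and states $t_{\ell,0},\dots,t_{\ell,L}$.
- At $t_{\ell,0}$, an admissible action of reward $-(1+\kappa)$ aims at $z_\ell$, and an inadmissible action aims at $z_{\neg\ell}$.
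- For $j\ge1$, the only action at $t_{\ell,j}$ moves to $t_{\ell,j-1}$ with probability 1.
- Each clause $C=\ell_1\vee\ell_2\vee\ell_3$ has states $v_C$ and $v'_C$. The two actions at $v_C$ aim at $t_{\ell_1,L}$ and $v'_C$. The two actions at $v'_C$ aim at $t_{\ell_2,L}$ and $t_{\ell_3,L}$.

Let $\sigma$ be uniform on the states $v_C$.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment. For a true literal, set $W(z_\ell)=H$ and $W(t_{\ell,j})=0$. For a false literal, set $W(z_\ell)=0$ and $W(t_{\ell,j})=\gamma^j\kappa$. Set $W(v_C)=W(v'_C)=1$ and $W(z_0)=0$. The shifted gaps are as follows.

- At sinks they are 0 or 1, and at $t_{\ell,j}$ with $j\ge1$ they are 0.
- At clause states they lie in $[0,1]$, because $W\in[0,1]$ at all successors.
- At $t_{\ell,0}$, the inadmissible action has shifted gap 0. The admissible action has shifted gap 1 if $\ell$ is true, and $1+2\kappa$ otherwise.

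Let $\pi$ take admissible actions and route each clause to a true literal. It never visits $t_{\ell,0}$ for a false $\ell$, so $(W,\pi)$ is a 1-certificate.

*Suppose that the formula is unsatisfiable.* Let $(W,\pi)$ be a $b$-certificate. The set of literals $\ell$ for which $\pi$ visits $t_{\ell,0}$ meets every clause, so it contains a complementary pair. Name the pair so that $W(z_\ell)\le W(z_{\neg\ell})$. At $t_{\ell,0}$, the admissible shifted gap is at most $b$ and the inadmissible one is at least 0. Subtracting gives

$$b\ge1+\kappa+\gamma\theta\big(W(z_{\neg\ell})-W(z_\ell)\big)\ge1+\kappa.\qquad∎$$

### Proof of Theorem 1(b)

Apply Fact 1 with $d=km$ and $f=(k-1)m-1$, for a constant $m\ge2$. In a yes-instance, some assignment $\varphi$ falsifies at most a fraction

$$p=\frac{m+1}{km}$$

of the literals of each clause. Put $\Delta=1+(1-p)\kappa$.

Create a sink $z_{x,i}$ for every variable $x$ and every $i\in[k]$. For a clause $C$, let $\nu_C$ be the distribution of $z_{y,i}$ when "$y\ne i$" is a uniformly random one of the $d$ literals of $C$. For *every* variable $x$ and *every* clause $C$, create a state $t_{x,C}$ with:

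- $k$ admissible actions of reward $-\Delta$, the $i$-th aiming at $z_{x,i}$;
- one inadmissible action of reward 0, aiming at $\nu_C$.

Let $\sigma$ be uniform on all states.

*Yes-instances.* Set $W=H$ at the sinks $z_{x,\varphi(x)}$, $W=0$ at the other sinks, and $W(t_{x,C})=p\kappa$. The shifted gaps at sinks are 0 or 1. We have $W(z_{y,i})=H$ exactly when the literal "$y\ne i$" is false, so $\nu_CW\le pH$. The inadmissible action at $t_{x,C}$ therefore has shifted gap $p\kappa-\gamma\theta\,\nu_CW\ge0$. The $i$-th admissible action has shifted gap

$$\Delta+p\kappa-\kappa\mathbf 1[i=\varphi(x)]=1+\kappa\mathbf 1[i\ne\varphi(x)].$$

Choosing action $\varphi(x)$ gives a 1-certificate.

*No-instances.* We use the following claim.

**Claim.** *If the formula is unsatisfiable, then for every real function $U$ on the sinks there are $x$ and $C$ with $\max_iU(z_{x,i})\le\nu_CU$.*

To prove it, let $M_y=\max_iU(z_{y,i})$, and assign to each variable $y$ a value attaining this maximum. Some clause $C$ is falsified. Each of its literals "$y\ne i$" then has $U(z_{y,i})=M_y$, so $\nu_CU\ge\min_yM_y$. Take $x$ attaining this minimum. This proves the claim.

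Now let $(W,\pi)$ be a $b$-certificate, and apply the claim to $W$. With $i=\pi(t_{x,C})$, subtracting shifted gaps at $t_{x,C}$ gives

$$b\ge\Delta+\gamma\theta\big(\nu_CW-W(z_{x,i})\big)\ge\Delta.$$

Finally, $\Delta\to1+(1-1/k)\kappa$ as $m\to\infty$. ∎

### Proof of Theorem 1(c)

Start from the construction in (b), with $m=2$ and a large constant $k$, so that $p=3/(2k)$. Add a free state $v_x$ for each variable. Its $i$-th action moves to $z_{x,i}$ with probability $\theta$ and otherwise *stays at $v_x$*. At $t_{x,C}$, replace the admissible actions by a single action of reward $-\Delta$ aiming at $v_x$. Let $\sigma$ be uniform. This is a partial target instance of influence at most $\theta$.

*Yes-instances.* Extend the vector from (b) by $W(v_x)=H$. Action $i$ at $v_x$ has shifted gap $1+\kappa\mathbf 1[i\ne\varphi(x)]$. The admissible action at $t_{x,C}$ has shifted gap $\Delta+p\kappa-\kappa=1$. The other shifted gaps are unchanged, so $b^*\le1$.

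*No-instances.* Take a bounded $b$-certificate with $b=b^*$. Let $x,C$ be given by the claim for $U=W$, and let $M=\max_iW(z_{x,i})\ge0$. The constraint on the chosen action at $v_x$ gives

$$(1-\gamma+\gamma\theta)\,W(v_x)\le b+\gamma\theta M\le b+(1-\gamma+\gamma\theta)M.$$

Since $\gamma\theta/(1-\gamma+\gamma\theta)=\kappa/(1+\kappa)$ and $M\le\nu_CW$, subtracting shifted gaps at $t_{x,C}$ yields

$$b\ge\Delta+\gamma\theta\big(\nu_CW-W(v_x)\big)\ge\Delta-\frac{\kappa}{1+\kappa}\,b.$$

Thus $b\ge\Delta(1+\kappa)/(1+2\kappa)$. As $k\to\infty$, this tends to $(1+\kappa)^2/(1+2\kappa)=1+\kappa^2/(1+2\kappa)$. ∎

### Proof of Theorem 1 for positive margins

Let $\sigma_0$ and $p_0$ be the least positive initial and transition probabilities. A visited state is reached along a path of fewer than $|S|$ steps, so

$$\mu_{\min}\ge\mu:=(1-\gamma)\sigma_0(\gamma p_0)^{|S|}.$$

In any of the three constructions, multiply $\overline R$ by an integer $\Lambda\ge2\epsilon/(\eta\mu)$ of polynomial bit length. This multiplies OPT by $\Lambda$ and leaves occupancies unchanged. By Proposition 1, yes-instances have $\mathrm{OPT}_\epsilon\le(1+\eta)\Lambda/2$. No-instances have $\mathrm{OPT}_\epsilon\ge\beta\Lambda/2$, where $\beta$ is the lower bound on $b^*$ proved above. Taking $\eta$ small completes the proof. ∎

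### Proof of Proposition 2

Use the construction of Theorem 1(b) with $k=m=2$, and let $n$ be its number of states. Replace each $t_{x,C}$ by $N=n^{\lceil3/\zeta\rceil}$ copies, keeping $\sigma$ uniform.

In a yes-instance, raise only the rewards of the sinks $z_{x,\varphi(x)}$, each by the constant $B=\Delta/((1-p)\kappa)$. At a copy of $t_{x,C}$, action $\varphi(x)$ then has value $-\Delta+\kappa B=p\kappa B$. The inadmissible action has value at most $p\kappa B$. So this solution is feasible, and its cost is at most $Bn^{1/r}$.

In a no-instance, let $R$ be feasible and apply the claim to $V^{*,R}$. At each copy of the resulting $t_{x,C}$, no admissible action has a larger continuation value than the inadmissible one. Some admissible action must therefore have immediate reward at least that of the inadmissible action. Hence some reward at each copy has changed by at least $\Delta/2$, and the cost is at least $N^{1/r}\Delta/2$.

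The ratio of the two bounds is $\Omega((N/n)^{1/r})$, whereas $|S|^{1-\zeta}\le(Nn)^{1-\zeta}\le N/n^2$. The ratio thus exceeds $|S|^{(1-\zeta)/r}$ for large $n$. ∎

## D Proofs of the Results in Section 4

### Proof of Theorem 2(a)

Write $s\cdot a$ for the successor of $s$ under $a$, and put $N=\lceil5/\eta\rceil$. We first describe a test which, given $b>0$, either finds a $(1+2/N)b$-certificate or correctly reports that $b<b^*$.

**Part 1: the relaxation.** Let $e_j=jb/N$ and $w_j=He_j$ for $0\le j\le N$. Given levels $h:S\to\{1,\dots,N\}$, define

$$F^-_s(W)=W(s)-e_{h(s)},\qquad F^+_s(W)=\max\{\gamma w_{h(s)-1},\ W(s)-e_{h(s)-1}\}.$$

These functions have two properties.

1. *If $W(s)\le w_{h(s)}$, then $F_s^-(W)\le\gamma W(s)\le F_s^+(W)$.* The first inequality holds because $(1-\gamma)W(s)\le e_{h(s)}$. For the second, use the first term of the maximum if $W(s)\le w_{h(s)-1}$, and the second term otherwise.
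2. *If $w_{h(s)-1}\le W(s)\le w_{h(s)}$, then both functions are within $b/N$ of $\gamma W(s)$.* In this case the second term attains the maximum, so $F_s^+-F_s^-=b/N$.

Let $\Sigma_h$ be the following system, with constraints for all $s$ and, in the middle line, all $a\in A_s$:

$$\begin{aligned}
&0\le W(s)\le w_{h(s)},\\
&F^-_{s\cdot a}(W)\le\delta(s,a)+W(s),\\
&W(s)\le\max_{a\in A_s^{\rm adm}}\big(b-\delta(s,a)+F^+_{s\cdot a}(W)\big).
\end{aligned}$$

This is a max-atom system. Its solution set is compact and closed under coordinatewise maximum, so it has a greatest element $\widehat W$ if it is nonempty. After scaling all constants to integers, rounding a solution up gives another solution. Hence $\widehat W$ is integral on that scale. By Fact 2, each of its coordinates can be found by binary search with polynomially many oracle calls.

**Part 2: the test.** Start with $h\equiv N$. We maintain the invariant that every bounded $b$-certificate has $W(s)\le w_{h(s)}$ for all $s$. By property 1, and because every state is visited, each such $W$ solves $\Sigma_h$. There are three cases.

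- If $\Sigma_h$ has no solution, report $b<b^*$. This is correct by Lemma 1.
- If $\widehat W(s)<w_{h(s)-1}$ for some $s$, then $h(s)\ge2$. Decrease $h(s)$ by one and repeat. The invariant is preserved because $\widehat W$ dominates every solution.
- Otherwise, property 2 applies to $\widehat W$ at every state. Hence $g_{\widehat W}\ge-b/N$, and each state has an admissible action with $g_{\widehat W}\le b+b/N$. Adding the constant $Hb/N$ to $\widehat W$ raises every shifted gap by $b/N$, which gives a $(1+2/N)b$-certificate.

The test ends within $|S|N$ rounds.

**Part 3: the search.** By Theorem 3, $\Delta_Q/H\le b^*\le\Delta_Q$, and $(0,\pi_{\rm qg})$ is a $\Delta_Q$-certificate. If $\Delta_Q=0$ we are done. Otherwise, bisect $[\ell,u]=[0,\Delta_Q]$ using the test, maintaining $\ell\le b^*$ and a $(1+2/N)u$-certificate. After $\lceil\log_2(NH)\rceil$ steps, $u\le(1+1/N)b^*$. Since $(1+2/N)(1+1/N)\le1+\eta$, Lemma 1 completes the proof. ∎

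### Proof of Theorem 2(b)

By Fact 2, it suffices to decide a max-atom system with $n$ variables and integer offsets of absolute value at most $K\ge1$. Selecting one term in each maximum gives a system of difference constraints, which is satisfiable exactly when its graph has no negative cycle. This has two consequences.

- A satisfiable system has a solution in $[0,nK]^n$, obtained by translating shortest-path distances.
- An unsatisfiable system remains so when a common number less than $1/n$ is added to all offsets. Indeed, a negative simple cycle has weight at most $-1$ and at most $n$ edges.

Create a sink $z_x$ for each variable. For each constraint $x\le\max_i(y_i+c_i)$, create a state with an inadmissible action of reward 0 leading to $z_x$, and admissible actions of reward $c_i$ leading to $z_{y_i}$. Let $\sigma$ be uniform, and choose $\gamma$ so that $H=(5n^2K)^{\lceil1/\zeta\rceil}$.

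If $\xi\in[0,nK]^n$ is a solution, give $z_x$ the reward $(1-\gamma)\xi_x/\gamma$. Then $\gamma V^{*,R}(z_x)=\xi_x$, and every state has an optimal admissible action. Thus $\mathrm{OPT}\le2nK/H$.

Conversely, if $R$ is feasible with cost $c$, the numbers $\gamma V^{*,R}(z_x)$ solve the system with all offsets increased by $2c$. An unsatisfiable system therefore has $\mathrm{OPT}\ge1/(2n)$. The two bounds differ by the factor $H/(4n^2K)>H^{1-\zeta}$.

The last sentence of Theorem 2 follows from part (a) and Fact 3. ∎

## E Proofs of the Results in Section 5

### Proof of Lemma 2

We have

$$[g_W(s,a)-\delta(s,a)]-[g_W(s,a')-\delta(s,a')]=\gamma(P_{s,a'}-P_{s,a})W.$$

The right side is zero if $a=a'$. Otherwise it is at most $\gamma\theta Hb=\kappa b$, since $W\in[0,Hb]^S$. This proves (1).

At a visited state, take $a=\pi^*(s)$ and $a'=\pi(s)$. The left side of (1) is nonnegative, so $\delta(s,\pi(s))\le g_W(s,\pi(s))+\kappa b\le(1+\kappa)b$. ∎

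### Proof of Theorem 3

The pair $(0,\pi_{\rm qg})$ is a $\Delta_Q$-certificate. Applying Lemma 2 to a bounded $b^*$-certificate gives $\Delta_Q\le(1+\kappa)b^*$. Hence

$$b^*\le b(\pi_{\rm qg})\le\Delta_Q\le(1+\kappa)b^*,$$

and Lemma 1 gives both assertions. ∎

### Proof of Theorem 4

Let $(W,\pi)$ be a bounded $b^*$-certificate. At a prescribed state, $\pi^\circ(s)=\pi(s)$, so Lemma 2 gives

$$g_W(s,\pi^\circ(s))\le b^*,\qquad \delta(s,\pi^\circ(s))\le(1+\kappa)b^*.$$

At a free state, (1) with $a=\pi^*(s)$ and $a'=\pi(s)$ gives

$$g_W(s,\pi^\circ(s))\le(1+\kappa)b^*,\qquad \delta(s,\pi^\circ(s))=0.$$

Shrink $W$ by the factor $t=(1+\kappa)/(1+2\kappa)$. Then $g_{tW}=t\,g_W+(1-t)\delta\ge0$. Along $\pi^\circ$, this is at most $[t+(1-t)(1+\kappa)]\,b^*$ at prescribed states, and at most $t(1+\kappa)b^*$ at free states. Both coefficients equal $(1+\kappa)^2/(1+2\kappa)$. Therefore

$$b(\pi^\circ)\le\Big(1+\frac{\kappa^2}{1+2\kappa}\Big)b^*.\qquad∎$$

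### Proof of Theorem 5

**Part 1: system (3) is feasible whenever $b\ge b^*$.** Let $(W,\pi')$ be a bounded $b$-certificate. Fix a state $s$, and write

$$j=\pi'(s),\qquad q=q_s,\qquad \delta_a=\delta(s,a),\qquad T=\kappa b.$$

Since $s$ is visited, $j$ is admissible and $g_W(s,j)\le b$. By (1), every admissible action $a$ satisfies

$$g_W(s,a)\le b+\delta_a-\delta_j+T\,\mathbf 1[a\ne j].$$

Averaging over $a\sim q$ gives

$$\sum_aq(a)g_W(s,a)\le b+\langle q,\delta\rangle-\delta_j+T(1-q(j)).\tag{5}$$

The distribution $q$ minimizes (2), so the derivative of (2) at $q$ in the direction of the point mass on $j$ is nonnegative. That is,

$$\delta_j+Tq(j)\ge\langle q,\delta\rangle+T\|q\|_2^2.\tag{6}$$

Substituting (6) into (5) eliminates both the gaps and the unknown action $j$:

$$\sum_aq(a)g_W(s,a)\le b+T\big(1-\|q\|_2^2\big)\le b+\kappa b\Big(1-\frac1k\Big)=\alpha b.$$

Here $\|q\|_2^2\ge1/k$ by the Cauchy–Schwarz inequality. So $W$ satisfies (3).

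**Part 2: rounding loses nothing.** If $W$ satisfies (3), each state has an admissible action whose shifted gap is at most the average, and hence at most $\alpha b$. The rounded policy therefore has $b(\pi)\le\alpha b$.

Together with Part 1, this shows that the algorithm maintains $\ell\le b^*$ and $b(\pi)\le\alpha u$. Both hold initially by Theorem 3. After $J$ rounds,

$$b(\pi)\le\alpha b^*+\alpha\Delta_Q2^{-J}.$$

**Part 3: the remaining error vanishes.** For every admissible $\pi'$, the number $b(\pi')$ is the value of a linear program of uniformly polynomial size. By Cramer's rule, we can compute an integer $D$ of polynomial bit length that bounds the denominators of all these values and of $\alpha$. If $b(\pi)-\alpha b^*$ is positive, it is therefore at least $D^{-3}$.

Choose the least $J\ge1$ with $\alpha\Delta_Q2^{-J}<D^{-3}$. Then $b(\pi)\le\alpha b^*$, and by Lemma 1, forcing $\pi$ costs at most $\alpha\,\mathrm{OPT}$. The number $J$ is polynomial in the input length, and each round consists of sorting and one linear program of polynomial size. ∎
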